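# Soft Fitted Q-Iteration without Annealing: Coupled Occupancy Reweighting and Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Occupancy reweighting makes soft fitted $Q$-iteration (FQI) contractive near the optimum without Bellman completeness. Van der Laan and Kallus reach this neighborhood by temperature annealing. Their theorem needs the fitted class to approximate every soft-optimal $Q$-function along the schedule and to satisfy a supremum-norm interpolation inequality. We remove both requirements by fitting the $Q$-function and the occupancy ratio together, each with a linear correction supplied by the other. Over convex value and ratio classes, the resulting iteration converges geometrically from every initialization at any fixed positive temperature. Only the target $Q$-function and its occupancy ratio must be approximated, and only in $L^2$. With a single dataset, the last iterate satisfies an oracle inequality that is linear in the approximation error and the critical radius, with no smallness condition on either. The same iteration handles unregularized control whenever the optimal action is almost surely unique. A realizable example shows that annealing can fail from every initialization on a problem that the coupled iteration solves. A lower bound shows that the dependence of the joint error on temperature and margin is sharp.

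## 1 Introduction

Fitted $Q$-iteration learns a control policy from logged transitions through a sequence of regressions on Bellman targets (Ernst et al., 2005; Munos and Szepesvári, 2008). Its usual analysis assumes that the function class is closed under the Bellman operator. Some additional assumption is unavoidable, since realizability and concentrability alone do not permit sample-efficient learning (Foster et al., 2022).

Van der Laan and Kallus (2025a), abbreviated VK below, replace closure by a change of norm. They weight each regression by the occupancy ratio of a current soft policy, and prove that the update contracts near the soft-optimal function $Q_\tau^\star$. Their main results, Theorems 2 and 4, obtain convergence from any initialization by gradually lowering the temperature $\tau$.

This argument restricts the fitted class $\mathcal F$ in two ways. First, $\mathcal F$ must approximate the soft-optimal function in supremum norm at *every* temperature of the schedule. Second, it must satisfy an interpolation inequality $\|f-f'\|_\infty\lesssim\|f-f'\|_2^\alpha$. The schedule condition then requires the approximation and statistical errors to be $O(\tau^{1/\alpha^2})$. For unregularized control, the exponent $\beta$ of an action-gap margin must also satisfy $\alpha(1+\beta/2)>1$.

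These conditions serve to keep the nonlinear remainder of the Bellman operator small. We use instead the fact that the remainder has a sign. By convexity it is nonnegative, and the same quantity appears with a favorable sign in the Lagrangian of the control problem. Adding a multiple of the Lagrangian gradient to the value and ratio updates therefore cancels the remainder, however large it is. No local region has to be reached or tracked.

**Contributions.**

1. **Global convergence without path or interpolation conditions.** Coupled occupancy-reweighted FQI converges geometrically at the target temperature from every initialization (Theorem 1). Each iteration solves two convex quadratic problems.
2. **A finite-sample oracle inequality.** On one reused dataset, the limiting error is linear in the critical radius and in the $L^2$ approximation error of the target pair (Theorem 2). Appending the local phase of VK gives their rates for a realizable target with the path condition deleted (Corollary 2).
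3. **Hard control without compatibility.** Both theorems include $\tau=0$. Every margin exponent gives a polynomial rate, and no soft $Q$-function needs to be approximated.
4. **Separation and sharpness.** The path condition cannot be dropped for the annealed algorithm (Proposition 1). Our rates for the pair match lower bounds for parametric classes, up to a logarithm (Proposition 2).

One modeling difference should be kept in view. VK assume an accurate external ratio estimator for each policy that their algorithm visits. We fit the ratio within a convex class, which must approximate the ratio of the optimal policy alone.

### 1.1 Related Work

**Occupancy weighting.** Contraction of policy evaluation in an on-policy norm goes back to Tsitsiklis and Van Roy (1997). Van der Laan and Kallus (2025b) use it for fitted evaluation. Van der Laan and Kallus (2026) estimate the ratio of a fixed policy using the Kullback–Leibler (KL) contraction of the adjoint Bellman operator. Two of our three basic inequalities adapt these contractions. VK is the closest result for control.

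**Lagrangian and minimax methods.** Our coupling comes from the linear-programming view of control (Manne, 1960), which also underlies convex $Q$-learning (Mehta and Meyn, 2020). Zhan et al. (2022), Chen and Jiang (2022), and Liu et al. (2026) bound policy suboptimality when a value function and a weight function are realizable. They need coverage only from a given initial distribution, whereas we follow VK and restart from the data states.

Uehara et al. (2023) prove an $n^{-1/4}$ rate in $L^2$ for a minimax estimator of the soft or hard $Q$-function. They use finite classes containing that function and a Lagrange multiplier, and need no margin for this rate. For parametric convex classes and $\tau>0$, our rate is $n^{-1/2}$ up to a logarithm. The realizability assumptions are different and not nested.

**Primal-dual algorithms.** Li et al. (2022) prove exponential convergence for tabular regularized problems. Ko et al. (2025) give an oracle-efficient offline method that uses a policy-optimization oracle and returns a random iterate. We know of no earlier global geometric rate for a fitted control iteration over general convex classes that models only the optimal pair. The last step of our proof follows the classical analysis of projection methods for strongly monotone variational inequalities (Facchinei and Pang, 2003).

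## 2 Preliminaries

### 2.1 Soft and Hard Control with a Reference Policy

We use the setting of VK. The state space is standard Borel, the action set $\mathcal A$ is finite with $|\mathcal A|\ge2$, the transition kernel is $P$, and $\gamma\in(0,1)$. A transition $O=(S,A,R,S')$ has law $\mathbb P$, where $X=(S,A)\sim\nu_b=\nu_0\otimes\pi_b$, $S'\sim P(\cdot\mid X)$, and $|R|\le B_R$. The mean reward is $\bar r$. The known reference policy satisfies $\pi_{\rm ref}\ge e^{-L}$, and $\nu_{\rm ref}:=\nu_0\otimes\pi_{\rm ref}$.

Fix $\tau\ge0$. For $\tau>0$, let

$$
V_Q(s):=\tau\log\sum_a\pi_{\rm ref}(a\mid s)e^{Q(s,a)/\tau},\qquad
\pi_Q(a\mid s)\propto\pi_{\rm ref}(a\mid s)e^{Q(s,a)/\tau}.
$$

For $\tau=0$, let $V_Q(s):=\max_aQ(s,a)$ and let $\pi_Q$ be greedy, with a fixed deterministic tie-breaking rule. Let $Q^\star$ be the bounded solution of $Q=\bar r+\gamma PV_Q$, and put $\pi^\star:=\pi_{Q^\star}$. The optimal occupancy solves

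$$
\mu^\star=(1-\gamma)\nu_{\rm ref}+\gamma\,(\mu^\star P)\otimes\pi^\star. \tag{1}
$$

Its state marginal is $\xi^\star$, and its ratio is $w^\star:=d\mu^\star/d\nu_b$ when this exists. By (1), $w^\star\ge\underline w:=(1-\gamma)e^{-L}$.

Let $G(s)$ be the difference between the largest and second-largest entries of $Q^\star(s,\cdot)$. Temperature and action gap enter our bounds through one function,

$$
\omega(t):=\xi^\star\{s:\tau+G(s)<t\},
$$

which vanishes for $t\le\tau$.

Let $\mathbb P_n$ be the empirical law of $n$ independent transitions. Write $\|\ell\|^2:=\mathbb P\ell^2$ and $\|\ell\|_n^2:=\mathbb P_n\ell^2$. Inside these averages, a state-action function without an argument is evaluated at $X$. For a pair of functions, the squared norms are added. Finally, $g(s,\pi):=\sum_a\pi(a\mid s)g(s,a)$.

### 2.2 Coupling: Intuition

Define the Bellman residual and the occupancy imbalance, tested against a function $g$, by

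$$
\begin{aligned}
\mathsf B_n(Q)[g]&:=\mathbb P_n\big[g\,\{Q-R-\gamma V_Q(S')\}\big],\\
\mathsf I_n(w,\pi)[g]&:=\mathbb P_n\big[w\,\{g-\gamma g(S',\pi)\}-(1-\gamma)g(S,\pi_{\rm ref})\big].
\end{aligned}
$$

Their population versions satisfy $\mathsf B(Q^\star)=0$ and $\mathsf I(w^\star,\pi^\star)=0$. With $H:=Q-Q^\star$, measure the change of policy by

$$
p_Q(s):=\|\pi_Q(\cdot\mid s)-\pi^\star(\cdot\mid s)\|_1,\qquad
m_Q(s):=H(s,\pi_Q)-H(s,\pi^\star)\ge0.
$$

Suppose for the moment that $w^\star$ is bounded, and put $U=w-w^\star$, $p=\|p_Q(S')\|$ and $m=\mathbb Pm_Q(S')$. Lemma S3 gives three global inequalities, shown here with generic positive constants:

$$
\begin{aligned}
\mathsf B(Q)[wH]&\ge c\|H\|^2-C\|H\|\|U\|-Cm,\\
\mathsf I(w,\pi_Q)[U/w]&\ge c\|U\|^2-Cp\|U\|,\\
\mathsf B(Q)[U]-\mathsf I(w,\pi_Q)[H]&\ge cm.
\end{aligned}
$$

The first describes weighted Bellman regression, whose progress is obstructed by ratio error and by nonlinearity. The second describes a ratio update, whose progress is obstructed by policy error. The third expresses monotonicity of the Lagrangian $(1-\gamma)\mathbb E_{\nu_{\rm ref}}Q-\mathsf B(Q)[w]$ and has no negative term. Since $m\gtrsim\tau p^2$, a suitable positive combination of the three dominates $\|H\|^2+\|U\|^2$ when $\tau>0$. The algorithm follows this combination.

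## 3 Coupled Occupancy-Reweighted FQI

The method uses a value class $\mathcal F$ and a ratio class $\mathcal W$. Members of $\mathcal F$ are bounded in absolute value by a constant $B_Q\ge B_R/(1-\gamma)$. Members of $\mathcal W$ take values in $[\underline w,B_w]$ and need not be normalized. Set

$$
\kappa:=\max\{2B_Q,\ B_w,\ 1/\underline w,\ 1/\gamma\}\ge2 .
$$

For a scale $t\in(0,1]$, define

$$
\lambda:=32\kappa^6,\qquad M:=\frac{2^{10}\kappa^{22}}{t},\qquad \zeta:=\frac1{400\kappa^{10}M^2}. \tag{2}
$$

Starting from any $(Q_0,w_0)\in\mathcal F\times\mathcal W$, iterate

$$
Q_{k+1}\in\operatorname*{arg\,min}_{f\in\mathcal F}\ \tfrac12\mathbb P_n\big[w_k\{R+\gamma V_{Q_k}(S')-f\}^2\big]-M\,\mathsf I_n(w_k,\pi_{Q_k})[f]+\frac{\|f-Q_k\|_n^2}{2\zeta}, \tag{3}
$$

$$
w_{k+1}\in\operatorname*{arg\,min}_{v\in\mathcal W}\ \lambda\,\mathsf I_n(w_k,\pi_{Q_k})[v/w_k]+M\,\mathsf B_n(Q_k)[v]+\frac{\|v-w_k\|_n^2}{2\zeta}. \tag{4}
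$$

**Value update.** The first term of (3) is the reweighted regression of VK. The second is linear in $f$, and its population version vanishes when $w_k$ is the exact ratio of the current policy. The third damps the step.

**Ratio update.** The first term of (4) moves the weights toward the occupancy of the current policy. The second raises them where the Bellman target exceeds $Q_k$.

Both objectives are sums of squares plus a linear term. For linear classes with polyhedral coefficient sets, they are ordinary convex quadratic programs. All iterations use the same data and the same temperature.

## 4 Population Convergence Analysis

We use two conditions.

**C1) Class regularity.** $\mathcal F$ and $\mathcal W$ are nonempty, convex, compact in supremum norm, and bounded as in Section 3.

**C2) Target coverage.** $\mu^\star\ll\nu_b$.

Errors are measured in the norms that VK use for values and ratios:

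$$
\operatorname{dist}(Q,w):=\|Q-Q^\star\|_{2,\mu^\star}+\Big\|\frac w{w^\star}-1\Big\|_{2,\mu^\star},\qquad
\varepsilon:=\min_{\mathcal F\times\mathcal W}\operatorname{dist}.
$$

The true ratio may be unbounded; its excess over $B_w$ is accounted for in $\varepsilon$. From now on, $C$ denotes a positive number bounded by a universal power of $\kappa$, which may change between occurrences. In particular, $C$ does not depend on $\tau$, $t$ or $n$. Put $c_0:=\zeta/(8\kappa^2t^2)$, which depends only on $\kappa$ and satisfies $1/c_0\le C$.

**Theorem 1 (Global population convergence).** *Assume C1–C2, let $\tau\ge0$ and $t\in(0,1]$, and run (3)–(4) with $\mathbb P$ in place of $\mathbb P_n$. From every initialization and for every $k\ge0$,*

$$
\operatorname{dist}(Q_k,w_k)\le C\Big\{(1-c_0t^2)^{k/2}+\frac\varepsilon t+\sqrt{\omega(t)}\Big\}.
$$

*If $\varepsilon=0$ and $\xi^\star\{\tau+G=0\}=0$, then using the scale $t_k=(k+1)^{-1/2}$ at step $k$ gives $\operatorname{dist}(Q_k,w_k)\to0$. Both statements remain true if compactness in C1 is replaced by closedness in $L^2(\nu_b)$.*

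For $\tau>0$, take $t=\min\{\tau,1\}$. Then $\omega(t)=0$, and realizability of the target pair gives exact geometric convergence.

The population algorithm of VK uses unrestricted ratios. The corresponding choice here is to let $\mathcal W$ contain all measurable functions with values in $[\underline w,B_w]$. In that case $\varepsilon=0$ as soon as $Q^\star\in\mathcal F$ and $w^\star\le B_w$.

## 5 Finite-Sample Guarantees

### 5.1 A Global Oracle Inequality

Let $\mathcal H:=(\mathcal F-\mathcal F)\cup(\mathcal W-\mathcal W)$. With independent random signs $\sigma_i$, define the localized Rademacher complexity

$$
\mathfrak R_n(r):=\max_{a\in\mathcal A,\ Z\in\{S,S'\}}\ \mathbb E\sup_{g\in\mathcal H:\ \|g(Z,a)\|\le r}\ \frac1n\sum_{i=1}^n\sigma_ig(Z_i,a).
$$

Let $\delta_n>0$ satisfy $\mathfrak R_n(\delta_n)\le\delta_n^2$. One may take $\delta_n\asymp\sqrt{d/n}$ for $d$-dimensional linear classes, and $\delta_n\asymp n^{-s/(2s+d)}$ for Hölder balls on $[0,1]^d$ of smoothness $s>d/2$ (Wainwright, 2019). For $\eta\in(0,1)$, set

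$$
\delta:=\varepsilon+\delta_n+\sqrt{\log(en/\eta)/n}.
$$

**Theorem 2 (Global finite-sample convergence).** *Assume C1–C2, and let $\tau\ge0$ and $t\in(0,1]$. With probability at least $1-\eta$, simultaneously for all initializations and all $k\ge0$, the iterates (3)–(4) satisfy*

$$
\operatorname{dist}(Q_k,w_k)\le C\Big\{(1-c_0t^2)^{k/2}+\frac\delta t+\sqrt{\omega(t)}\Big\}. \tag{5}
$$

The bound holds at every sample size and every level of misspecification. It does not involve the complexity of the induced policy class, and the ratios of the intermediate policies need not be bounded or well approximated. Substituting suitable values of $t$ gives the following rates.

**Corollary 1 (Rates).** *Suppose $\delta\le1$ and $k\ge2c_0^{-1}t^{-2}\log(1/\delta)$. On the event of Theorem 2:*

1. *If $G\ge g_0\ge0$ $\xi^\star$-almost surely and $t=\min\{\tau+g_0,1\}>0$, then $\operatorname{dist}(Q_k,w_k)\le C\delta/t$. For $\tau>0$ one may always take $g_0=0$.*
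2. *If $\omega(u)\le C_Gu^\beta$ on $(0,1]$ for some $\beta>0$, and $t=\delta^{2/(2+\beta)}$, then $\operatorname{dist}(Q_k,w_k)\le C(1+\sqrt{C_G})\,\delta^{\beta/(2+\beta)}$.*

### 5.2 Local Refinement

When their hypotheses hold, the bounds of VK have two advantages over (5). They contain no factor $1/\tau$, and they are of higher order in the ratio error. Both advantages come from their local analysis, so both can be kept.

We recall that analysis (VK, Theorems S2 and S3). Suppose that $Q^\star\in\mathcal F$ and that, for some $\alpha\in(0,1)$,

$$
\|f-f'\|_\infty\le C_0\|f-f'\|_{2,\nu_{\rm ref}}^\alpha\qquad(f,f'\in\mathcal F).
$$

Put $C_{\rm int}:=C_0(1-\gamma)^{-\alpha/2}$. If $\tau=0$, suppose also that $\xi^\star\{G\le u\}\le C_Gu^\beta$ on $(0,1]$, with $\alpha(1+\beta/2)>1$.

Run $K$ reweighted regressions on fresh batches. The weight is estimated once if $\tau>0$, and before each regression if $\tau=0$. Suppose each estimate $\widehat w$ of an occupancy $\mu\ll\nu_b$ is nonnegative, uniformly bounded, and satisfies $\mathbb P[\widehat wh^2]\ge\underline\lambda\|h\|_{2,\mu}^2$ on $\mathcal F-\mathcal F$ for a fixed $\underline\lambda>0$. Suppose also that, with probability at least $1-\eta$, all relative $L^2(\mu)$ errors of these estimates are at most $\delta_w$.

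Then there are $R_{\rm loc}>0$ and $\rho<1$ with the following property. If the initial error $e_0$ and

$$
\operatorname{err}:=\frac{\delta_{\rm reg}}{1-\rho}+\Big\{\frac{C_w(1+C_{\rm int})\delta_w}{1-\rho}\Big\}^{1/(1-\alpha)}
$$

are at most $R_{\rm loc}$, then with probability at least $1-2\eta$,

$$
e_K\le\rho^KR_{\rm loc}+\operatorname{err}. \tag{6}
$$

Here $\delta_{\rm reg}$ and $C_w$ are VK's regression error for $\mathcal F$ and their ratio-error constant. The errors $e_0$ and $e_K$ are $L^2$ distances to $Q^\star$, under the initial policy's occupancy if $\tau>0$ and under $\mu^\star$ if $\tau=0$.

**Corollary 2 (The rates of VK without the path condition).** *Assume C1–C2 and the hypotheses just listed, except the one on $e_0$. Suppose the right side of (5) is at most $(R_{\rm loc}/C_{\rm int})^{1/\alpha}$. Then, from every $(Q_0,w_0)$, the local phase started at $Q_k$ on independent data satisfies (6) with probability at least $1-3\eta$.*

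This is the conclusion of Theorems 4 and 5 of VK for a realizable target. Nothing is assumed about any other temperature.

The coupled phase needs only a fixed accuracy here, so $\mathcal W$ may be coarse. For instance, it may be the closed convex hull of a compact nonconvex ratio model. Taking the hull does not increase $\varepsilon$ or the global Rademacher complexity, although it can make (4) harder to solve.

## 6 Examples

The first example shows that the improvement requires a change of algorithm. Realizable problems with several projected fixed points were already known (see VK, Section 1.1). Here annealing selects a wrong one from every starting point.

**Proposition 1 (Annealing fails under target realizability).** *For every target $\tau\in(0,0.1]$, there is a one-state, two-action problem with a one-dimensional class $\mathcal F\ni Q^\star$ such that:*

1. *The interpolation inequality holds, and every occupancy ratio is at most $2$.*
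2. *Population annealing with exact ratios, initial temperature at least $5$, and at least $25$ updates per stage ends at $L^2(\mu^\star)$ distance at least $1/2$ from $Q^\star$. This holds for every initialization and every number of stages.*
3. *C1–C2 hold with $\mathcal W=[\underline w,2]^2$ and $\varepsilon=0$, so Theorem 1 gives exact geometric convergence.*

The second example concerns the rates in Corollary 1.

**Proposition 2 (Lower bounds for the pair).** *Let $n\ge1$. In each case below there are two problems and common classes satisfying C1–C2, with $\kappa=4$, $\varepsilon=0$ and $\delta_n=2/\sqrt n$. Every estimator has the stated error in one of the two problems with probability at least $1/4$.*

1. *For $\tau>0$: $\operatorname{dist}\ge c\min\{1,1/(\tau\sqrt n)\}$, with a universal $c>0$.*
2. *For $\tau=0$ and $\beta>0$: both problems satisfy $\omega(u)\le u^\beta$ on $(0,1]$, and $\operatorname{dist}\ge c_\beta\,n^{-\beta/(4+2\beta)}$, with $c_\beta>0$ depending only on $\beta$.*

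For $\tau\le1$, these match Corollary 1 up to a logarithm. They concern the joint error and do not show optimality for the $Q$-component alone.

## 7 Discussion

Global convergence of occupancy-reweighted FQI does not require following a temperature path. Coupling the value and ratio fits gives a global inequality toward the target pair, and the path, interpolation, and compatibility conditions are no longer needed.

Three limitations remain. The constants are polynomial in the horizon and the weight bound, but their degrees are large, and (2) is meant for the proof rather than for practical tuning. The ratio class must be convex in the ratio itself, which generally excludes log-linear models unless they are convexified. Finally, at $\tau=0$, exact ties on a set of positive mass leave a nonvanishing term in (5).

---

Appendix A proves the deterministic inequalities, and Appendix B controls sampling error. Appendix C combines them to prove the convergence results. Appendix D treats the examples.

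Throughout, $z^\circ=(Q^\circ,w^\circ)\in\mathcal F\times\mathcal W$ attains $\varepsilon$. Abbreviate $\mathsf B_n^\star:=\mathsf B_n(Q^\star)$ and $\mathsf I_n^\circ:=\mathsf I_n(w^\circ,\pi^\star)$. For a state-action function $g$, let

$$
\bar g(O):=\Big\{\sum_ag(S,a)^2+\sum_ag(S',a)^2\Big\}^{1/2}.
$$

We repeatedly use that $|\mathcal A|\le e^L\le\kappa$ and $(1-\gamma)^{-1}\le\kappa$, and that $|Q-Q^\star|$, $w$ and $1/w$ are at most $\kappa$ on $\mathcal F\times\mathcal W$.

## A Operator Bounds

### A.1 Change of Measure

**Lemma S1 (Transfer between norms).** *We have $\nu_bP\le\kappa^2\xi^\star$. If $\ell$ is a function of $O$ with $|\ell|\le K$, then*

$$
(\mathbb P[w^\star\ell^2])^{1/2}\le\sqrt\kappa\,\|\ell\|+K\varepsilon,\qquad
|\mathbb P[(w^\star-w^\circ)\ell]|\le\varepsilon(\sqrt\kappa\,\|\ell\|+K\varepsilon). \tag{S1}
$$

*If $g$ is a state-action function with $|g|\le K$, then*

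$$
\|\bar g\|\le\kappa^3\|g\|+CK\varepsilon. \tag{S2}
$$

*Proof.* Taking state marginals in (1) gives $\xi^\star\ge\gamma\mu^\star P\ge\gamma\underline w\,\nu_bP$, which is the first claim.

Put $N^2=\mathbb P[w^\star\ell^2]$. Since $\mathbb P[(w^\star-w^\circ)^2/w^\star]\le\varepsilon^2$, Cauchy–Schwarz gives $|\mathbb P[(w^\star-w^\circ)\ell]|\le\varepsilon N$. The same bound applied to $\ell^2$ gives $N^2\le\kappa\|\ell\|^2+\varepsilon KN$. Solving for $N$ proves (S1).

Let $\Gamma(s)^2=\sum_ag(s,a)^2$. From $\mu^\star\ge(1-\gamma)\nu_{\rm ref}$ we get $\underline w\|\Gamma(S)\|^2\le\mathbb P[w^\star g^2]$. Hence (S1) gives $\|\Gamma(S)\|\le\kappa\|g\|+CK\varepsilon$. By the first claim and (S1) again,

$$
\|\Gamma(S')\|\le\kappa\,(\mathbb P[w^\star\Gamma(S)^2])^{1/2}\le\kappa^{5/2}\|g\|+CK\varepsilon .
$$

Since $\kappa^2+\kappa^5\le\kappa^6$, (S2) follows. ∎

### A.2 Temperature and Action Gap

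The map $Q(s,\cdot)\mapsto V_Q(s)$ is convex with subgradient $\pi_Q(\cdot\mid s)$. Thus $\Delta:=V_Q-V_{Q^\star}$ satisfies

$$
H(s,\pi^\star)\le\Delta(s)\le H(s,\pi_Q). \tag{S3}
$$

The next bound is in the spirit of the refined Pinsker inequality of Ordentlich and Weinberger (2005).

**Lemma S2 (Policy curvature).** *For every $\tau\ge0$, $Q$ and $s$,*

$$
\{\tau+G(s)\}\,p_Q(s)^2\le8\kappa^2m_Q(s).
$$

*Proof.* Suppress $s$, and let $a^\star$ be the greedy action of $Q^\star$. If $\tau=0$ and the greedy action $a$ of $Q$ differs from $a^\star$, then $p_Q=2$ and

$$
m_Q=\{Q(a)-Q(a^\star)\}+\{Q^\star(a^\star)-Q^\star(a)\}\ge G.
$$

If the two actions agree, both sides vanish.

For $\tau>0$, write $\pi=\pi_Q$. Since $\tau\log(\pi_a/\pi_a^\star)=H(a)-\Delta$,

$$
m_Q=\tau\sum_a(\pi_a-\pi_a^\star)(\log\pi_a-\log\pi_a^\star),
$$

and every summand is nonnegative. For distinct $x,y\in(0,1)$, concavity of the logarithm gives

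$$
\frac{\log x-\log y}{x-y}\ge\frac{\log(1/y)}{1-y}\ge\max\{1,\log(1/y)\}.
$$

Also $\pi_a^\star\le e^{L-G/\tau}$ for $a\ne a^\star$. With $\Sigma:=\sum_{a\ne a^\star}(\pi_a-\pi_a^\star)^2$, we obtain

$$
m_Q\ge\max\{\tau,G-\tau L\}\,\Sigma\ge\frac{\tau+G}{2+L}\,\Sigma .
$$

Finally, $p_Q\le2\sum_{a\ne a^\star}|\pi_a-\pi_a^\star|$, so $p_Q^2\le4\kappa\Sigma$, and $2+L\le2\kappa$. ∎

### A.3 Three Global Inequalities

For $(Q,w)\in\mathcal F\times\mathcal W$, from now on write

$$
H=Q-Q^\star,\quad U=w-w^\circ,\quad x=\|H\|_n,\quad y=\|U\|_n,\quad p=\|p_Q(S')\|_n,\quad m=\mathbb P_nm_Q(S').
$$

The definitions give

$$
\mathsf B_n(Q)[g]=\mathsf B_n^\star[g]+\mathbb P_n[g\{H-\gamma\Delta(S')\}], \tag{S4}
$$

$$
\mathsf I_n(w,\pi_Q)[g]=\mathsf I_n^\circ[g]+\mathbb P_n[Ug-\gamma w\,g(S',\pi_Q)+\gamma w^\circ g(S',\pi^\star)]. \tag{S5}
$$

**Lemma S3 (Value, ratio, and coupling bounds).** *For every sample, and also with $\mathbb P$ in place of $\mathbb P_n$,*

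$$
\mathsf B_n(Q)[wH]\ge\frac{x^2}{2\kappa^2}-2\kappa xy-\kappa^2m+\mathsf B_n^\star[wH]+\tfrac12\mathsf I_n^\circ[H^2], \tag{S6}
$$

$$
\mathsf I_n(w,\pi_Q)[U/w]\ge\frac{y^2}{2\kappa^2}-\kappa^2p\|\bar U\|_n+\mathsf I_n^\circ[\log(w/w^\circ)], \tag{S7}
$$

$$
\mathsf B_n(Q)[U]-\mathsf I_n(w,\pi_Q)[H]\ge\frac m{\kappa^2}+\mathsf B_n^\star[U]-\mathsf I_n^\circ[H]. \tag{S8}
$$

*Proof.* **Value bound.** Apply (S4) with $g=wH$, and split the integrand as

$$
w^\circ H\{H-\gamma H(S',\pi^\star)\}-\gamma w^\circ H\{\Delta(S')-H(S',\pi^\star)\}+UH\{H-\gamma\Delta(S')\}.
$$

By (S3), the averages of the last two terms are at least $-\kappa^2m$ and $-2\kappa xy$. By Young's and Jensen's inequalities, the first term is at least

$$
\frac{1-\gamma}2w^\circ H^2+\frac12w^\circ\{H^2-\gamma\,(H^2)(S',\pi^\star)\}.
$$

Its average is at least $x^2/(2\kappa^2)+\frac12\mathsf I_n^\circ[H^2]$, because the restart term in $\mathsf I_n^\circ[H^2]$ is nonpositive.

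**Ratio bound.** Let $q=w^\circ/w$, so that $U/w=1-q$, and let $\psi(u)=u-1-\log u\ge0$. Expanding both sides verifies the identity

$$
\begin{aligned}
&\mathsf I_n(w,\pi^\star)[1-q]+\mathsf I_n^\circ[\log q]\\
&\quad=\mathbb P_n\Big[(1-\gamma)w^\circ\psi(1/q)+\gamma w^\circ\sum_a\pi^\star(a\mid S')\,\psi\Big(\frac{q(S',a)}{q(X)}\Big)+(1-\gamma)(\psi\circ q)(S,\pi_{\rm ref})\Big].
\end{aligned}
$$

Drop the last two terms, which are nonnegative. Taylor's theorem in $w^\circ$ gives

$$
w^\circ\psi(1/q)=w^\circ\log(w^\circ/w)-w^\circ+w\ge U^2/(2\kappa).
$$

This proves (S7) with $\pi^\star$ in place of $\pi_Q$ and without the term in $p$. Replacing $\pi^\star$ by $\pi_Q$ changes the integrand of $\mathsf I_n(w,\cdot)[U/w]$ by at most $\kappa^2p_Q(S')\bar U$. Cauchy–Schwarz completes the bound.

**Coupling bound.** By (S4)–(S5), the left side of (S8) equals

$$
\mathsf B_n^\star[U]-\mathsf I_n^\circ[H]+\gamma\mathbb P_n\big[w\{H(S',\pi_Q)-\Delta(S')\}+w^\circ\{\Delta(S')-H(S',\pi^\star)\}\big].
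$$

Both braces are nonnegative by (S3), and they sum to $m_Q(S')$. Both $\gamma w$ and $\gamma w^\circ$ are at least $\kappa^{-2}$. ∎

## B Empirical-Process Bounds

The remainders in Lemma S3 involve only the fixed policy $\pi^\star$. This is why no complexity bound on $\{\pi_Q\}$ is needed. Let $\mathcal H^+:=\mathcal H\cup(\mathcal F-Q^\star)$.

**Lemma S4 (Uniform control).** *With probability at least $1-\eta$, the following hold for all $g\in\mathcal H^+$, all $w\in\mathcal W$, and all $\varphi\in\{g,\ g^2,\ wg,\ g/w,\ \log(w/w^\circ)\}$:*

$$
\big|\|g\|_n-\|g\|\big|\le C\delta,\qquad\|\bar g\|_n\le\kappa^3\|g\|_n+C\delta, \tag{S9}
$$

$$
|\mathsf B_n^\star[\varphi]|+|\mathsf I_n^\circ[\varphi]|\le C\delta\,(\|g\|_n+\|w-w^\circ\|_n+\delta), \tag{S10}
$$

$$
\omega_n:=\mathbb P_n\mathbf 1\{\tau+G(S')<t\}\le C\{\omega(t)+\delta^2\}. \tag{S11}
$$

*They hold deterministically when $(\mathbb P_n,\delta)$ is replaced by $(\mathbb P,\varepsilon)$.*

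*Proof.* **Population bounds.** Lemma S1 gives (S9) and (S11). For (S10), we have $\mathsf B(Q^\star)[\varphi]=0$, and (1) gives

$$
\mathsf I(w^\circ,\pi^\star)[\varphi]=\mathbb P[(w^\circ-w^\star)\{\varphi-\gamma\varphi(S',\pi^\star)\}].
$$

By (S1)–(S2), this is at most $C\varepsilon(\|\varphi\|+\varepsilon)$ in absolute value. Moreover $|\varphi|\le C(|g|+|U|)$, where $U=w-w^\circ$.

**Deviations.** We use two standard results for countable classes. They apply here because our classes are separable in supremum norm.

- (Maurer, 2016.) Suppose $|\psi_i(\theta)-\psi_i(\theta')|\le|\phi_i(\theta)-\phi_i(\theta')|_2$ for real $\psi_i$ and vector-valued $\phi_i$. Then $\mathbb E\sup_\theta\sum_i\sigma_i\psi_i(\theta)\le\sqrt2\,\mathbb E\sup_\theta\sum_{i,j}\sigma_{ij}\phi_{ij}(\theta)$.
- (Bousquet, 2002.) Suppose $|\ell|\le K$ and $\|\ell\|\le v$ throughout a class, and let $Y=\sup_\ell|(\mathbb P_n-\mathbb P)\ell|$. Then $Y\le2\mathbb EY+v\sqrt{2u/n}+3Ku/n$ with probability at least $1-e^{-u}$.

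Let $\ell_{g,U}$ be $g(X)^2$, or $\bar g^2$, or the integrand of one of the ten functionals in (S10). For fixed $O$, it is a $C$-Lipschitz function of the $4|\mathcal A|$ values of $g$ and $U$ at $(S,a)$ and $(S',a)$. It vanishes when these values do, and it is bounded by $C$.

Fix $r\ge\delta$ and restrict to $\|g\|+\|U\|\le r$. By (S2), $\|\bar g\|+\|\bar U\|\le Cr$, so $\|\ell_{g,U}\|\le Cr$. If $g=f-Q^\star$, write $g=(f-Q^\circ)+(Q^\circ-Q^\star)$. The first summand lies in $\mathcal H$. The second is fixed and satisfies $\|\overline{Q^\circ-Q^\star}\|\le C\varepsilon$.

Symmetrization and Maurer's inequality now bound the expected supremum of the deviation by

$$
C\{\mathfrak R_n(Cr)+\varepsilon/\sqrt n\}\le Cr\delta .
$$

The last step uses that $\mathcal H$ is star-shaped, so that $\mathfrak R_n(r)/r$ is nonincreasing.

Apply Bousquet's inequality to the twelve families at the radii $r=2^j\delta$, $j\ge0$. At most $2+\log_2(2\kappa\sqrt n)$ radii are needed, since $\delta\ge n^{-1/2}$ and $\|g\|+\|U\|\le2\kappa$. Take $u=C\log(en/\eta)\le Cn\delta^2$. A union bound gives, with probability at least $1-\eta/2$,

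$$
|(\mathbb P_n-\mathbb P)\ell_{g,U}|\le C\delta(\|g\|+\|U\|+\delta)\qquad\text{for all }g,U.
$$

With $U=0$ and $\ell=g(X)^2$, this is a quadratic inequality that yields the first part of (S9). With $\ell=\bar g^2$ and (S2), it yields the second part. Adding the population bound and using (S9) gives (S10).

Finally, Bernstein's inequality gives $\omega_n\le2\kappa^2\omega(t)+C\log(2/\eta)/n$ with probability at least $1-\eta/2$, which proves (S11). ∎

## C Proofs of the Convergence Results

This appendix is deterministic given (S9)–(S11). It therefore also covers the population iteration, with $\delta=\varepsilon$.

For $z=(Q,w)$ and a direction $u=(h,v)$, define

$$
\mathsf A_n(z)[u]:=\mathsf B_n(Q)[wh+Mv]+\mathsf I_n(w,\pi_Q)[\lambda v/w-Mh].
$$

This is linear in $u$. Put $z^\dagger:=(Q^\star,w^\circ)$ and $\Phi^2:=x^2+y^2+p^2$.

**Lemma S5 (Global monotonicity and growth).** *For every $z\in\mathcal F\times\mathcal W$ and $u\in\mathcal H^+\times\mathcal H^+$,*

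$$
\mathsf A_n(z)[z-z^\dagger]\ge\frac{\Phi^2}{4\kappa^2}-C\omega(t)-CM\delta(\Phi+\delta), \tag{S12}
$$

$$
|\mathsf A_n(z)[u]|\le4\kappa^4M\Phi\|u\|_n+CM\delta(\Phi+\|u\|_n+\delta). \tag{S13}
$$

*Proof.* The left side of (S12) is the sum of the left sides of (S6), (S7) and (S8) with weights $1$, $\lambda$ and $M$. Bound $\|\bar U\|_n$ by (S9) and the remainders by (S10). With $\lambda=32\kappa^6$, this gives

$$
\mathsf A_n(z)[z-z^\dagger]\ge\frac{x^2}{2\kappa^2}-2\kappa xy+16\kappa^4y^2-32\kappa^{11}py+\Big(\frac M{\kappa^2}-\kappa^2\Big)m-CM\delta(\Phi+\delta).
$$

Young's inequality gives

$$
2\kappa xy\le\frac{x^2}{4\kappa^2}+4\kappa^4y^2,\qquad32\kappa^{11}py\le4\kappa^4y^2+64\kappa^{18}p^2 .
$$

Lemma S2 and $p_Q\le2$ give $p^2\le8\kappa^2m/t+4\omega_n$. Hence, by (2),

$$
\Big(\frac M{\kappa^2}-\kappa^2\Big)m\ge\frac{1000\kappa^{20}}t\,m\ge125\kappa^{18}(p^2-4\omega_n).
$$

These bounds and (S11) prove (S12).

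For (S13), put $g_1=wh+Mv$ and $g_2=\lambda v/w-Mh$. Since $\lambda\kappa\le M$, both are bounded pointwise by $M(|h|+|v|)$. By (S3)–(S5) and (S9),

$$
\begin{aligned}
|\mathsf B_n(Q)[g_1]-\mathsf B_n^\star[g_1]|&\le2\|g_1\|_n\|\bar H\|_n\le2\sqrt2\,M\|u\|_n(\kappa^3\Phi+C\delta),\\
|\mathsf I_n(w,\pi_Q)[g_2]-\mathsf I_n^\circ[g_2]|&\le(2y+\kappa p)\|\bar g_2\|_n\le\sqrt2\,\kappa\Phi M(\sqrt2\,\kappa^3\|u\|_n+C\delta).
\end{aligned}
$$

By linearity and (S10), $|\mathsf B_n^\star[g_1]|+|\mathsf I_n^\circ[g_2]|\le CM\delta(\Phi+\|u\|_n+\delta)$. Since $2\sqrt2\kappa^3+2\kappa^4\le4\kappa^4$, (S13) follows. ∎

**Lemma S6 (One coupled update).** *Let $z_+=(Q_+,w_+)$ be obtained from any $z\in\mathcal F\times\mathcal W$ by (3)–(4). Then*

$$
\|z_+-z^\circ\|_n^2\le(1-c_0t^2)\|z-z^\circ\|_n^2+C\{\delta^2+t^2\omega(t)\}. \tag{S14}
$$

*Proof.* Write $e=\|z-z^\circ\|_n$, $e_+=\|z_+-z^\circ\|_n$ and $D=\|z_+-z\|_n$. Since $\|Q^\circ-Q^\star\|\le\sqrt\kappa\,\varepsilon$, (S9) gives $\|z^\dagger-z^\circ\|_n\le C\delta$. Hence $e\le\Phi+C\delta$.

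Both classes are convex, so the first-order conditions for (3) and (4) apply with the feasible comparator $z^\circ$. Their sum is

$$
\langle z_+-z,\,z_+-z^\circ\rangle_n+\zeta\mathsf A_n(z)[z_+-z^\circ]+\zeta\mathbb P_n[w(Q_+-Q)(Q_+-Q^\circ)]\le0 .
$$

The first term equals $(e_+^2-e^2+D^2)/2$. The last is at least $\zeta\mathbb P_n[w(Q_+-Q)(Q-Q^\circ)]\ge-\zeta\kappa De$. For the middle term, decompose

$$
z_+-z^\circ=(z-z^\dagger)+(z_+-z)-(z^\circ-z^\dagger).
$$

Apply (S12) to the first part and (S13) to the other two. We obtain

$$
e_+^2\le e^2-D^2-\frac{\zeta\Phi^2}{2\kappa^2}+10\zeta\kappa^4M\Phi D+C\zeta M\delta(\Phi+D+\delta)+C\zeta\omega(t).
$$

By Young's inequality and the choice of $\zeta$,

$$
\begin{aligned}
10\zeta\kappa^4M\Phi D&\le\frac{D^2}2+50\zeta^2\kappa^8M^2\Phi^2=\frac{D^2}2+\frac{\zeta\Phi^2}{8\kappa^2},\\
C\zeta M\delta(\Phi+D+\delta)&\le\frac{D^2}2+\frac{\zeta\Phi^2}{8\kappa^2}+C\zeta M^2\delta^2 .
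\end{aligned}
$$

Therefore

$$
e_+^2\le e^2-\frac{\zeta\Phi^2}{4\kappa^2}+C\zeta\{M^2\delta^2+\omega(t)\}.
$$

Now use $\Phi^2\ge e^2/2-C\delta^2$, together with $\zeta M^2\le1$, $\zeta\le t^2$ and $\zeta/(8\kappa^2)=c_0t^2$. ∎

**Proof of Theorem 2.** The minimizers in (3)–(4) exist by compactness. Work on the event of Lemma S4, which does not depend on the iterates. Let $z_k=(Q_k,w_k)$. Iterating (S14) from $\|z_0-z^\circ\|_n^2\le2\kappa^2$ gives

$$
\|z_k-z^\circ\|_n^2\le2\kappa^2(1-c_0t^2)^k+C\{\delta^2/t^2+\omega(t)\}.
$$

The triangle inequality, (S1), the bound $w^\star\ge1/\kappa$, and (S9) give

$$
\operatorname{dist}(z_k)\le\varepsilon+\|Q_k-Q^\circ\|_{2,\mu^\star}+\Big\|\frac{w_k-w^\circ}{w^\star}\Big\|_{2,\mu^\star}\le C(\|z_k-z^\circ\|_n+\delta).
$$

These two displays prove (5). ∎

**Proof of Theorem 1.** The preceding proof with $(\mathbb P,\varepsilon)$ in place of $(\mathbb P_n,\delta)$ gives the first claim.

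For the second, let $b_k=\|z_k-z^\circ\|^2$ and $a_k=c_0/(k+1)$. The constants in (S14) do not depend on $t$, so

$$
b_{k+1}\le(1-a_k)b_k+Ca_k\,\omega(t_k).
$$

Here $\omega(t_k)\to\xi^\star\{\tau+G=0\}=0$ and $\sum_ka_k=\infty$. For any $\theta>0$ and all large $k$, we have $(b_{k+1}-\theta)_+\le(1-a_k)(b_k-\theta)_+$. Hence $b_k\to0$, and $\operatorname{dist}(z_k)\le C\sqrt{b_k}\to0$.

In the population argument, compactness served only to attain minima. The laws of $(S,a)$ and $(S',a)$ are absolutely continuous with respect to $\nu_b$, by (1), C2 and Lemma S1. The two objectives and $\operatorname{dist}$ are therefore convex and $L^2(\nu_b)$-continuous on uniformly bounded classes. By weak compactness, they attain their minima on such classes whenever these are closed and convex. ∎

**Proof of Corollary 2.** On the event of Theorem 2, interpolation and $\mu^\star\ge(1-\gamma)\nu_{\rm ref}$ give

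$$
\|Q_k-Q^\star\|_\infty\le C_{\rm int}\|Q_k-Q^\star\|_{2,\mu^\star}^\alpha\le R_{\rm loc}.
$$

Thus $e_0\le R_{\rm loc}$ under any probability measure. Apply (6) conditionally on the first dataset and take a union bound. ∎

## D Proofs for the Examples

**Proof of Proposition 1.** Take one state, two actions, $\gamma=0.95$, and uniform $\pi_b=\pi_{\rm ref}$. Write $V^\sigma$ for the soft value at temperature $\sigma$. Define

$$
\phi=(1,\tfrac12),\qquad\mathcal F=\{\theta\phi:0\le\theta\le1\},\qquad v=V_\phi^\tau,\qquad R=\phi(A)-\gamma v.
$$

Then $Q^\star=\phi$ and $v\ge1-\tau\log2\ge0.93$. Claims 1 and 3 hold because $\mathcal F$ is bounded and $\nu_b$ is uniform on two points.

Consider a stage at temperature $\sigma$ whose frozen occupancy is $(q,1-q)$. The Bellman target of $\theta\phi$ is $\phi-\gamma(v-V^\sigma_{\theta\phi})$. Its projection has coefficient $\theta_+$, obtained by clipping to $[0,1]$ the number

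$$
1-\gamma c(q)\,(v-V_{\theta\phi}^\sigma),\qquad c(q):=\frac{2(1+q)}{1+3q}.
$$

If $\sigma\ge5$, every soft policy induced by $\mathcal F$ gives the first action probability in $[0.5,0.525]$. So $q$ lies in this interval, $1.18\le c(q)\le1.2$, and $V_{\theta\phi}^\sigma\le0.7625\,\theta$. Consequently,

$$
\theta_+\le\max\{0,\ 1-1.04+0.87\,\theta\}\le\max\{0,\ \theta-0.04\}.
$$

After $25$ updates, the first stage has reached $\theta=0$.

At $\theta=0$, the induced policy is uniform and the soft value is zero at every positive temperature. The unclipped coefficient is then $1-1.2\gamma v<0$. All later iterates therefore equal $0$, while $Q^\star\ge1/2$ pointwise. ∎

**Proof of Proposition 2.** Take states $\{0,1\}$, two actions, $\gamma=1/2$, and uniform $\pi_b=\pi_{\rm ref}$. Let $\nu_0(1)=q$, and draw $S'$ from $\nu_0$ independently of $(X,R)$. Rewards lie in $\{-1,1\}$. Their means at state $0$ are $(1,0)$ in both problems. At state $1$ they are $(g,0)$ in the first problem and $(0,g)$ in the second, where $0<g\le1/2$.

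In each problem, $Q^\star$ is $\bar r$ plus a constant, $\xi^\star=\nu_0$, and $w^\star=1/2+\pi^\star\in[1/2,3/2]$. Let $\mathcal F$ and $\mathcal W$ be the segments joining the two optimal $Q$-functions and the two ratios. Then $\varepsilon=0$, we may take $\kappa=4$, and $\mathfrak R_n(r)\le2r/\sqrt n$.

The two ratios are at $L^2(\nu_b)$ distance $D=\sqrt q\,\tanh(g/(2\tau))$, read as $\sqrt q$ when $\tau=0$. Bounding KL divergence by $\chi^2$ divergence shows that the two sample laws have KL divergence at most $\frac43nqg^2$. If $nqg^2\le1/4$, Pinsker's inequality puts their total variation distance below $1/2$.

By the usual two-point argument, any estimator then satisfies $\|\widehat w-w^\star\|\ge D/2$ with probability at least $1/4$ in one of the problems. On that event, $\operatorname{dist}\ge D/\sqrt6$.

For claim 1, take $q=1$ and $g=1/(2\sqrt n)$. For claim 2, take $g=\frac12n^{-1/(2+\beta)}$ and $q=g^\beta$. Then $\omega(u)=g^\beta\mathbf 1\{g<u\}\le u^\beta$ on $(0,1]$, and $D=2^{-\beta/2}n^{-\beta/(4+2\beta)}$. ∎
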